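# Ensemble Selection without Sorting: Optimal Query Bounds from Pairwise Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of AI systems can be selected by comparing the outputs of $m$ candidate experts on sampled tasks. Neoh et al. (2026) find a size-$k$ committee whose $\theta$-value is within $\varepsilon$ of optimal by sorting the experts on every task. This takes $O(km\log^2 m/\varepsilon^2)$ comparisons, while their lower bound is $\Omega(m/\varepsilon^2)$. We ask whether a task must be sorted to serve as a full ballot, and show that it need not be. For every ranking distribution, an average of $O(m)$ comparisons per task gives the same uniform estimation guarantee as complete rankings, up to a constant factor. In particular, all pairwise win rates can be learned to constant accuracy with $O(m\log m)$ comparisons, the cost of sorting once. We deduce that $O(m\log m/\varepsilon^2)$ comparisons suffice to select an $\varepsilon$-optimal deterministic committee, with no dependence on $k$. We prove a matching lower bound for every fixed $k$. The main tool is a contraction procedure that, for any distribution over subsets of experts, certifies the best member of most subsets using linearly many comparisons.

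## 1 Introduction

When the outputs of AI systems are judged by preference, every comparison costs a call to a human or automated judge. Neoh, Teh, Chooi, Goldberg, and Tambe (2026) model this as an election with a hidden ballot for each task. A task ranks $m$ experts, and a query reveals the order of two experts on one task. The value $\theta(S)$ of a committee $S$ is the smallest probability, over outside rivals, that some member of $S$ beats the rival.

Their method for finding a near-optimal deterministic committee sorts every sampled task. There is a reason to expect this to be necessary. Similar experts, such as prompt variants of one model, may be nearly adjacent on many tasks, so a coarse partition of the ranking will not separate them. Since $\theta$ is a minimum over rivals, one such pair can decide the value of a committee. The learner does not know which experts are close, and closeness may vary between tasks.

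**Our approach and contributions.** We study how much of each ballot must be read, through three research questions (RQ):

- **RQ1.** How much of one ranking can be certified with $O(m)$ comparisons?
- **RQ2.** Can all win rates be learned without sorting the sampled tasks?
- **RQ3.** How many comparisons are needed to select a near-optimal committee?

In Section 4, we answer the first two. For any distribution over sets of experts, $O(m)$ comparisons certify the best member of 99% of the sets. Reweighting across tasks turns this average guarantee into one for every set, and subsampling corrects for the cases that remain open.

In Section 5, we answer the third, improving both the upper and the lower bound. The table gives the bounds at constant confidence. Here $N_{\mathcal F}$ counts the committee–rival pairs of a family $\mathcal F$ of committees.

| Problem | From Neoh et al. (2026) | This paper |
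|---|---|---|
| All pairwise win rates | $O(m\log^2m/\varepsilon^2)$ | $\Theta(m\log m/\varepsilon^2)$ |
| Best committee in $\mathcal F$ | $O(m\log m\log(2N_{\mathcal F})/\varepsilon^2)$ | $O(m\log(2N_{\mathcal F})/\varepsilon^2)$ |
| Best size-$k$ committee, upper bound | $O(km\log^2m/\varepsilon^2)$ | $O(m\log m/\varepsilon^2)$ for all $k$ |
| Best size-$k$ committee, lower bound | $\Omega(m/\varepsilon^2)$ for $k=1$ | $\Omega(m\log m/\varepsilon^2)$ for each fixed $k$ |

All proofs are in the appendix.

## 2 Related Work

**Condorcet-style committees.** The $\theta$ objective is due to Elkind et al. (2011). Charikar et al. (2025) and Song et al. (2026) bound its worst-case value. Haghtalab et al. (2026) learn approximately stable committees from comparisons, and Cai and Zheng (2026) study the win rates of randomized ensembles. These works seek a value that is attainable on every instance, whereas we compete with the best committee for the given instance. Bhattacharyya and Dey (2021) and Kehne (2026) study how many ballots must be sampled. Our concern is the number of comparisons spent on them. The closest bounds are Theorems 5.4, 5.5, and 5.10 of Neoh et al. (2026).

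**Partial sorting and inference.** Goddard et al. (1993) find the maxima of $n$ given subsets of an $n$-element order with $O(n)$ comparisons. We use their algorithm as a subroutine. Our task is to certify the maxima of most members of an arbitrarily large family. Querying a sample and inferring most remaining answers is the strategy of Kane et al. (2017). Our analysis uses the leave-one-out argument of Clarkson (1995) and Gärtner and Welzl (2001). The new ingredient is a certificate that has a basis of linear size and can also be found with linearly many comparisons.

**Reweighting and estimation.** Our reweighting follows Chazelle and Welzl (1989), with the "sleeping" updates of Freund et al. (1997). The subsampling step is a form of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015).

**Compressing ranking distributions.** Chierichetti et al. (2021) show that approximately describing the winner distribution of every subset takes $\widetilde\Theta(m^2)$ bits. Corollary 4.6 removes the logarithmic factors from their upper bound.

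## 3 Preliminaries

Let $C=[m]$ be the set of experts, with $m\ge2$, and let $\mathcal S_k$ be the family of its size-$k$ subsets.

**Pairwise feedback.** Each task has a strict ranking $\pi$ of $C$, drawn independently from an unknown distribution $P$. For nonempty $A\subseteq C$, let $\top_\pi(A)$ be its best member and $r_\pi(A)$ the rank of that member, where rank $1$ is best. For $1\le k<m$ and $S\in\mathcal S_k$, put
$$\theta(S):=\min_{x\notin S}\Pr_{\pi\sim P}[\top_\pi(S)\succ_\pi x],\qquad \theta_k^*:=\max_{S\in\mathcal S_k}\theta(S).$$
We call $S$ *$\varepsilon$-optimal* if $\theta(S)\ge\theta_k^*-\varepsilon$.

A *question* is a pair $q=(A,B)$ with $B\subseteq A\subseteq C$ and $A\ne\varnothing$. Its answer on $\pi$ is *yes* if $\top_\pi(A)\in B$, and $p_q$ denotes the probability of yes. For example, $(S\cup\{x\},\{x\})$ asks whether the rival $x$ beats $S$.

**Query access.** The learner may sample tasks, keep them, and adaptively compare any two experts on any of them. Our upper bounds concern the expected number of comparisons. On a fixed task, a *relation* is a pair $(a,b)$ with $a\succ_\pi b$. We call $a$ its upper end and $b$ its lower end. A set of relations *certifies* $A$ if its transitive closure places one member of $A$ above all the others.

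**Known results.** Besides linear-time selection (Blum et al., 1973), we use the following two facts.

**Fact 3.1** (Goddard et al., 1993). *Given at most $n$ nonempty subsets of an $n$-element set with an unknown total order, a randomized algorithm finds the maximum of each subset, without error, using $O(n)$ comparisons in expectation. By symmetry, the same holds for minima.*

**Fact 3.2** (Charikar et al., 2025, Theorem 2). *For every $P$ and $1\le k<m$, we have $\theta_k^*\ge1-10/k$.*

Fact 3.2 is stated there for finite profiles, with constant $9.8217$. It extends to all $P$ by continuity.

## 4 Learning Win Rates

### 4.1 Baseline: Sorting every task

Let $\mathcal Q$ be a nonempty family of questions. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2|\mathcal Q|/\delta))$ complete rankings determine every $p_q$ to within $\varepsilon$, with probability $1-\delta$. Sorting costs $O(m\log m)$ per task. We will use the same number of tasks, up to a constant factor, at an average cost of $O(m)$.

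### 4.2 Certifying most maxima on one task

Suppose that we know a set $H$ of relations on a set $V$ of experts. The procedure below removes half of the experts and replaces each relation by a stronger one among those that remain.

**$\mathrm{Contract}(V,H)$.** While $|V|\ge2$, repeat the following steps.

1. For each $v\in V$ that is a lower end in $H$, find the *worst* expert $v^+$ in $\{a:(a,v)\in H\}$. Record $(v^+,v)$.
2. The edges $\{v,v^+\}$ form a forest, since $v^+\succ_\pi v$. Choose an independent set $I$ of size $\lceil|V|/2\rceil$, by a fixed rule depending only on this forest.
3. Replace each $(a,v)\in H$ with $v\in I$ by $(a,v^+)$. Delete it if $a=v^+$.
4. For each $v\in I$ that is now an upper end, find the *best* expert $v^-$ in $\{b:(v,b)\in H\}$. Record $(v,v^-)$.
5. Replace each $(v,b)\in H$ with $v\in I$ by $(v^-,b)$. Delete it if $b=v^-$. Set $V\leftarrow V\setminus I$.

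Let $K(H)$ be the set of all recorded relations. For a fixed ranking and initial set $V$, it is a deterministic function of the input $H$.

**Lemma 4.1.** *Let $|V|=n$. Contract uses $O(n)$ comparisons in expectation, regardless of $|H|$. Moreover:*

1. *$K(H)$ implies every relation in $H$ by transitivity.*
2. *There is a set $H^*\subseteq H$ with $|H^*|\le3n$ such that $K(H')=K(H)$ whenever $H^*\subseteq H'\subseteq H$.*

The second property makes the recorded relations generalize from sampled sets to unseen ones.

**Theorem 4.2.** *Fix a task, a set $V$ of $n$ experts, a distribution $\mu$ over nonempty subsets of $V$, and an integer $N\ge n$. With $N$ samples from $\mu$ and $O(N)$ expected comparisons, one can find a set $K$ of relations such that*
$$\mathbb E\big[\mu\{A:K\text{ does not certify }A\}\big]\le\frac{3n}{N+1}.$$

### 4.3 Adaptive query savings from open questions

With a fixed $\mu$, Theorem 4.2 could miss the same set on every task. We therefore shift weight toward the questions that have been missed.

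Every question is initially *open* on every task. The algorithm marks it *settled* on a task only when it knows the answer there. Suppose that, for each task $t$ in a list, we know the set $V_t$ of its best $D$ experts. Call $q=(A,B)$ *eligible* on $t$ if it is open and $A\cap V_t\ne\varnothing$. In that case, certifying $A\cap V_t$ reveals the answer.

**A pass at depth $D$.** Give each question weight $1$. Process the tasks in turn as follows, skipping those with no eligible question.

1. Let $\mu$ be the law of $A\cap V_t$, where $(A,B)$ is an eligible question drawn in proportion to its weight.
2. Apply Theorem 4.2 with $N=96D$. Repeat independently until one trial certifies at least $15/16$ of $\mu$.
3. Settle the eligible questions certified by that trial and halve their weights. Multiply the weights of the other eligible questions by $8$.

**Lemma 4.3.** *A pass at depth $D$ uses $O(D)$ expected comparisons per task. A question that is eligible on $e$ tasks remains open on at most $(e+\log_2|\mathcal Q|)/4$ of them.*

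Repeating passes until an $\varepsilon$ fraction remains open would cost an extra factor of $\log(1/\varepsilon)$. We avoid it by running the later passes on fewer tasks. We also begin with cheap passes near the top of each ranking, where good committees usually have a member.

**$\mathrm{Estimate}(\mathcal Q,\gamma)$ on tasks $1,\dots,T$.**

- **Stage 0.** Let $J=\lceil\log_2m\rceil$ and $D_h=\min\{2^h,m\}$. On each task, find the nested sets of the best $D_h$ experts, for $h=J,\dots,0$. Settle every question whose set $A$ contains the best expert. Then run one pass over all tasks at each depth $D_1,\dots,D_J$, in this order.
- **Stages $j=1,\dots,R$, where $R=\lceil\log_2(1/\gamma)\rceil$.** Discard each remaining task independently with probability $1/2$. Run two passes at depth $m$ over the surviving tasks.
- **Output.** Let $y_j(q)$ count the tasks on which $q$ is settled with answer yes during stage $j$. Return $\widehat p_q:=\frac1T\sum_{j=0}^R2^jy_j(q)$.

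For fixed rankings $\pi_1,\dots,\pi_T$ and $q=(A,B)$, let $\bar p_q$ be the fraction with answer yes. Define
$$\sigma_q:=\frac1T\sum_{t=1}^T\frac{r_{\pi_t}(A)-1}{m}\le1,\qquad \Lambda:=\log_2\frac{4|\mathcal Q|}{\delta}.$$

**Proposition 4.4.** *Fix any $T$ rankings, $\gamma\in(0,1/2]$, and $\delta\in(0,1)$. Estimate uses $O(mT)$ comparisons in expectation. With probability at least $1-\delta/2$,*
$$|\widehat p_q-\bar p_q|\le2\gamma\sigma_q+\frac{3\Lambda}{\gamma T}\qquad\text{for all }q\in\mathcal Q.$$

Apart from the calls to Fact 3.1, the expected computation time is polynomial in $m$, $T$, $|\mathcal Q|$, and $\log(1/\gamma)$. Applying the proposition to sampled tasks answers RQ2.

**Theorem 4.5.** *Fix a nonempty family $\mathcal Q$ and $\varepsilon,\delta\in(0,1)$. With*
$$O\left(\frac m{\varepsilon^2}\log\frac{2|\mathcal Q|}\delta\right)$$
*expected comparisons, one can estimate all $p_q$, $q\in\mathcal Q$, to within $\varepsilon$, with probability at least $1-\delta$.*

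Taking the questions $(\{a,b\},\{a\})$ gives all pairwise win rates. Taking the committee–rival pairs of $\mathcal F$ gives the second row of the table. Taking all questions, of which there are fewer than $3^m$, gives the following.

**Corollary 4.6.** *Every ranking distribution has an $O(m^2/\varepsilon^2)$-bit description that determines the law of $\top_\pi(A)$ to within total variation distance $\varepsilon$, for every nonempty $A\subseteq C$.*

## 5 Selecting θ-Winning Committees

### 5.1 An upper bound for all committee sizes

Applying Theorem 4.5 to all size-$k$ committees costs a factor of $k$. However, a near-optimal committee loses to each rival with probability $O(1/k+\varepsilon)$. This bounds both the sampling variance and $\sigma_q$, and the saving cancels the factor of $k$.

**Theorem 5.1.** *Fix $1\le k<m$ and $\varepsilon,\delta\in(0,1)$. There is an algorithm that returns an $\varepsilon$-optimal $\widehat S\in\mathcal S_k$ with probability at least $1-\delta$, using*
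$$O\left(\frac m{\varepsilon^2}\log\frac m\delta\right)$$
*comparisons in expectation. The implied constant is absolute.*

### 5.2 A matching lower bound

**Theorem 5.2.** *Let $m$ be sufficiently large, $1\le k\le m/8$, and $0<\varepsilon\le1/(16k)$. Suppose an algorithm returns an $\varepsilon$-optimal size-$k$ committee with probability at least $2/3$ for every $P$. Then, for some $P$, its expected number of comparisons is*
$$\Omega\left(\frac{m\log m}{k^2\varepsilon^2}\right).$$

For $k=1$, selection from binary feedback and auditing one given expert are both best-arm problems. Median elimination solves them with $O(m/\varepsilon^2)$ queries (Even-Dar et al., 2006). Selection from pairwise feedback is therefore harder than either, by a factor of $\Theta(\log m)$.

In the hard instance, every contender has a hidden label, and loses slightly more often to rivals with that label. Only about half of the labels are carried by a rival. The best contender is the one whose label is not. The next lemma shows that testing this property takes as many observations, up to a constant, as learning the whole label.

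Let $d$ be even and $U=\mathbb F_2^d$. Put $f(u)=(-1)^{u_1u_2+\dots+u_{d-1}u_d}$ and $U_\pm=\{u:f(u)=\pm1\}$. A *signed character* is a function $\chi(u)=\pm(-1)^{\langle\omega,u\rangle}$ with $\omega\in U$.

**Lemma 5.3.** *Let $\rho\in(0,1]$ and $n\le d/(21\rho^2)$. A tester adaptively chooses at most $n$ signed characters $\chi$, and for each sees a fresh random sign with mean $\rho\chi(u)$. Let $\alpha_\pm$ be its acceptance probability when the hidden label $u$ is uniform on $U_\pm$. Then $|\alpha_+-\alpha_-|\le4\cdot2^{-d/8}$.*

## 6 Conclusion

Sorting is unnecessary for learning win rates, even under an arbitrary ranking distribution. For every fixed committee size, the pairwise query complexity of $\theta$-selection is $\Theta(m\log m/\varepsilon^2)$, and no committee size costs more.

When $k$ grows, our bounds differ by a factor of $k^2$. We do not know whether large committees are strictly cheaper to select. Our algorithm also makes linearly many comparisons on a single task. The cost under a smaller limit per task remains open.

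# Appendix

## A Supplementary Details for Section 4

### A.1 Proofs for Section 4.2

**Proof of Lemma 4.1.** Consider one iteration. In step 3, the choice of $v^+$ gives $a\succeq_\pi v^+$, so every pair that is kept is a true relation. Since $I$ is independent, $v\in I$ implies $v^+\notin I$. Thus, after step 3, no lower end lies in $I$. In particular, $v^-\notin I$ in step 4. The choice of $v^-$ gives $v^-\succeq_\pi b$, so step 5 produces true relations with both ends outside $I$. The procedure is therefore well defined, and no relation remains when $|V|=1$.

Steps 1 and 4 each take one call to Fact 3.1, at expected cost $O(|V|)$. The other steps use no comparisons. The sizes of $V$ over all iterations sum to at most $2n$, which gives the query bound.

For the first property, a relation $(a,v)$ replaced in step 3 follows from $a\succeq_\pi v^+$ and the recorded relation $(v^+,v)$. A relation $(v,b)$ replaced in step 5 follows from the recorded relation $(v,v^-)$ and $v^-\succeq_\pi b$. Backward induction over the iterations proves the claim.

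For the second property, call the experts $v^+$ and $v^-$ *pivots*. Every relation present during the run descends from at least one input relation. Each time a pivot is computed, mark one input relation whose current descendant attains it. Let $H^*$ be the set of marked relations. Step 1 marks at most $2n$ relations over the whole run. Step 4 marks at most $n$, since the sets $I$ are disjoint. Hence $|H^*|\le3n$.

Now let $H^*\subseteq H'\subseteq H$, and suppose the runs on $H$ and $H'$ have so far produced the same pivots and the same sets $I$. Each relation of $H'$ then has the same descendant in both runs. So the next pivot for $H'$ is chosen from a subset of the experts available for $H$. If the latter set is empty, neither run has a pivot. Otherwise, the marked relation ensures that the subset contains the pivot for $H$, and the two pivots agree. Since $I$ depends only on the forest, the sets $I$ agree as well. By induction, both runs record the same relations. ∎

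**Proof of Theorem 4.2.** For a nonempty set $A$, let
$$\operatorname{star}(A):=\{(\top_\pi(A),b):b\in A,\ b\ne\top_\pi(A)\}.$$
Draw $A_1,\dots,A_N$ independently from $\mu$. Find their best members with $\lceil N/n\rceil$ calls to Fact 3.1, and return $K(\bigcup_{i\le N}\operatorname{star}(A_i))$. The expected cost is $O(N)$.

For the analysis, draw one more set $A_{N+1}$. Let $H$ be the union of all $N+1$ stars, and let $H_{-i}$ be the union of the stars with index other than $i$. Take $H^*$ from Lemma 4.1. For each relation in $H^*$, choose one index whose star contains it. At most $3n$ indices are chosen.

For every other index $i$, we have $H^*\subseteq H_{-i}\subseteq H$. Hence $K(H_{-i})=K(H)$, and this set certifies $A_i$. So at most $3n$ of the $N+1$ events "$K(H_{-i})$ does not certify $A_i$" occur. By exchangeability, each has probability at most $3n/(N+1)$. The case $i=N+1$ is the claim. ∎

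### A.2 Proofs for Section 4.3

**Proof of Lemma 4.3.** By Theorem 4.2, a trial leaves expected uncertified mass less than $1/32$. By Markov's inequality, it succeeds with probability at least $1/2$. Success can be checked from the recorded relations without further comparisons. The expected cost per task is therefore $O(D)$.

If a fraction $\phi\le1/16$ of the eligible weight is uncertified, the update multiplies the total eligible weight by $8\phi+(1-\phi)/2\le31/32$. Hence the total weight never exceeds $|\mathcal Q|$. A question that is eligible $e$ times and remains open $u$ times has final weight $8^u2^{-(e-u)}=2^{4u-e}$. Thus $4u-e\le\log_2|\mathcal Q|$. ∎

**Proof of Proposition 4.4.**

**Step 1: query count.** Each of the nested top sets is found by selection inside the preceding one. Since $\sum_hD_h=O(m)$, the selections and passes of stage 0 cost $O(mT)$ in expectation. Stage $j\ge1$ processes $2^{-j}T$ tasks in expectation. The total is $O(mT)$.

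**Step 2: the number of open tasks.** Fix $q=(A,B)$, and write $\sigma=\sigma_q$ and $L=\log_2|\mathcal Q|\le\Lambda$. For $1\le h\le J$, let $e_h$ count the tasks with $2^{h-1}<r_{\pi_t}(A)\le2^h$. Let $v_h$ count the tasks with $r_{\pi_t}(A)\le2^h$ on which $q$ is open after the stage-0 pass at depth $D_h$. Tasks with $r_{\pi_t}(A)=1$ are settled at the start, so we set $v_0=0$. Lemma 4.3 gives $v_h\le(v_{h-1}+e_h+L)/4$, and therefore
$$v_J\le\sum_{h=1}^J4^{-(J-h+1)}e_h+\frac L3.$$
A task counted by $e_h$ satisfies
$$\frac{r_{\pi_t}(A)-1}{m}\ge2^{-(J-h+1)}\ge4^{-(J-h+1)}.$$
Hence $v_J\le T\sigma+L/3$.

Let $u_j$ count the surviving tasks on which $q$ is open after stage $j$. Then $u_0=v_J$. Discarding tasks cannot increase the count, so two applications of Lemma 4.3 give $u_j\le u_{j-1}/16+5L/16$. By induction, on every run,
$$u_j\le16^{-j}T\sigma+L/3.\tag{1}$$

**Step 3: the subsampling error.** Let $a_j\le u_j$ count those open surviving tasks whose true answer is yes. Define
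$$M_j:=\sum_{i=0}^j2^iy_i(q)+2^ja_j.$$
Then $M_0=T\bar p_q$ and $M_R=T\widehat p_q+2^Ra_R$.

In stage $j$, give each of the $a_{j-1}$ tasks a sign $\xi_t$, equal to $+1$ if it survives and $-1$ otherwise. Exactly $y_j(q)+a_j$ of them survive, so
$$M_j-M_{j-1}=2^{j-1}\sum_t\xi_t.$$
Given the earlier stages, these signs are independent and uniform. Using (1) and $\cosh z\le e^{z^2/2}$ at each stage, we obtain $\mathbb E e^{\lambda(M_R-M_0)}\le e^{\lambda^2W/2}$ for every real $\lambda$, where
$$W:=\sum_{j=0}^{R-1}4^j\left(16^{-j}T\sigma+\frac L3\right)\le\frac43T\sigma+\frac{4^R\Lambda}9.$$
Thus, except with probability $2e^{-\Lambda}\le\delta/(2|\mathcal Q|)$,
$$|M_R-M_0|\le\sqrt{2W\Lambda}\le2\sqrt{T\sigma\Lambda}+2^{R-1}\Lambda\le\gamma T\sigma+\frac{2\Lambda}\gamma.$$
The last step uses the AM–GM inequality and $1/\gamma\le2^R\le2/\gamma$. By (1), we also have $2^Ra_R\le\gamma T\sigma+\Lambda/\gamma$. Add the two bounds, divide by $T$, and take a union bound over $\mathcal Q$. ∎

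**Proof of Theorem 4.5.** Run Estimate on $T$ independent tasks, and put $\zeta:=\Lambda/(\gamma T)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, every $q\in\mathcal Q$ satisfies
$$|\bar p_q-p_q|\le\sqrt{\frac{2p_q\Lambda}T}+\frac{2\Lambda}{3T}\le\gamma p_q+\zeta.\tag{2}$$
Combining this with Proposition 4.4, with probability at least $1-\delta$ we have both (2) and
$$|\widehat p_q-p_q|\le\gamma p_q+2\gamma\sigma_q+4\zeta\qquad\text{for all }q\in\mathcal Q.\tag{3}$$
These bounds hold for any $T$ and any $\gamma\in(0,1/2]$. Take $\gamma=\varepsilon/7$ and $T=\lceil\Lambda/\gamma^2\rceil$. Then $\zeta\le\gamma$, the error is at most $\varepsilon$, and the cost $O(mT)$ is as claimed. ∎

**Proof of Corollary 4.6.** Define the distance between two ranking distributions as the largest difference in $p_q$ over all questions. This equals the largest total variation distance between their laws of $\top_\pi(A)$. Take a maximal family of distributions with pairwise distances greater than $\varepsilon$. It is finite by compactness, and we denote its size by $Z$.

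Apply Theorem 4.5 to all questions, with accuracy $\varepsilon/2$ and $\delta=1/4$. By Markov's inequality, there is $Q=O(m^2/\varepsilon^2)$ such that, on each distribution, the algorithm is accurate and uses at most $Q$ comparisons with probability at least $1/2$.

By averaging, we can fix its internal randomness so that at least $Z/2$ members of the family admit such a run. The output is now a function of the string of answers, and no output is accurate for two members. Hence $Z/2\le2^{Q+1}$. By maximality, every distribution is within $\varepsilon$ of some member, whose index is the required description. ∎

## B Supplementary Details for Section 5

### B.1 Proof for Section 5.1

**Proof of Theorem 5.1.** We first treat $k\le\lceil20/\varepsilon\rceil$ and obtain error $\varepsilon/2$.

Let $\mathcal Q$ consist of the questions $(S\cup\{x\},\{x\})$ with $S\in\mathcal S_k$ and $x\notin S$, indexed by $(S,x)$. Then $|\mathcal Q|\le m^{k+1}$ and $\Lambda=O(k\log(m/\delta))$. Run Estimate with
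$$\gamma=\frac{k\varepsilon}{640}<\frac18,\qquad T=\left\lceil\frac{80\Lambda}{\gamma\varepsilon}\right\rceil=O\left(\frac{\log(m/\delta)}{\varepsilon^2}\right).$$
This has the stated cost, and $\zeta=\Lambda/(\gamma T)\le\varepsilon/80$. Write
$$\ell(S):=\max_{x\notin S}p_{S,x}=1-\theta(S),\qquad\widehat\ell(S):=\max_{x\notin S}\widehat p_{S,x}.$$
Return a committee $\widehat S$ minimizing $\widehat\ell$.

Work on the event that (2) and (3) hold. On each task, exactly $r_\pi(S)-1$ rivals beat $S$. Since $r_\pi(S\cup\{x\})\le r_\pi(S)$, it follows that
$$\sigma_{S,x}\le\frac1m\sum_{z\notin S}\bar p_{S,z}\le(1+\gamma)\ell(S)+\zeta.$$
Substituting in (3) gives $|\widehat\ell(S)-\ell(S)|\le4\gamma\ell(S)+5\zeta$ for every $S\in\mathcal S_k$.

Let $\ell^*=1-\theta_k^*$. The choice of $\widehat S$ implies
$$(1-4\gamma)\ell(\widehat S)\le(1+4\gamma)\ell^*+10\zeta.$$
Since $\gamma<1/8$, and $\ell^*\le10/k$ by Fact 3.2,
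$$\ell(\widehat S)-\ell^*\le16\gamma\ell^*+20\zeta\le\frac\varepsilon4+\frac\varepsilon4.$$

If $k>k':=\lceil20/\varepsilon\rceil$, run the algorithm with size $k'$. Fact 3.2 gives $\theta^*_{k'}\ge1-\varepsilon/2$, so the output has value at least $1-\varepsilon$. Adding experts until its size is $k$ cannot decrease $\theta$. ∎

### B.2 Proofs for Section 5.2

**Proof of Lemma 5.3.** We may assume that the tester is deterministic and makes exactly $n$ observations. Given $u$, a transcript $y\in\{\pm1\}^n$ has probability $2^{-n}\prod_{i=1}^n(1+\rho y_i\chi_i(u))$, where $\chi_i$ depends only on $y_1,\dots,y_{i-1}$. Define
$$g_j(u):=f(u)\prod_{i\le j}(1+\rho y_i\chi_i(u)),\qquad\Psi_j:=\sum_{\omega\in U}\widehat g_j(\omega)^4,$$
where $\widehat g(\omega)=\mathbb E_{u\in U}[g(u)(-1)^{\langle\omega,u\rangle}]$.

Factoring over pairs of coordinates shows that $|\widehat f(\omega)|=2^{-d/2}$ for every $\omega$, and that $\widehat f(0)=2^{-d/2}$. That is, $f$ is bent (Rothaus, 1976). Hence $\Psi_0=2^{-d}$.

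Let $y$ be uniformly random. If $\chi_j(u)=s_j(-1)^{\langle\omega_j,u\rangle}$, then
$$\widehat g_j(\omega)=\widehat g_{j-1}(\omega)+\rho y_js_j\,\widehat g_{j-1}(\omega+\omega_j).$$
Averaging over $y_j$ removes the odd terms of the fourth power. By Cauchy–Schwarz,
$$\mathbb E_{y_j}\Psi_j=(1+\rho^4)\Psi_{j-1}+6\rho^2\sum_\omega\widehat g_{j-1}(\omega)^2\,\widehat g_{j-1}(\omega+\omega_j)^2\le(1+7\rho^2)\Psi_{j-1}.$$
Therefore $\mathbb E_y\Psi_n\le2^{-d}e^{d/3}\le2^{-d/2}$.

Let $\alpha(u)$ be the acceptance probability given $u$. Summing over accepting transcripts,
$$|\mathbb E_u[f(u)\alpha(u)]|\le\mathbb E_y|\widehat g_n(0)|\le(\mathbb E_y\Psi_n)^{1/4}\le2^{-d/8}.$$
Finally, $|U_\pm|/|U|=(1\pm2^{-d/2})/2$, so
$$2\,\mathbb E_u[f(u)\alpha(u)]=\alpha_+-\alpha_-+2^{-d/2}(\alpha_++\alpha_-).$$
The claim follows. ∎

**Proof of Theorem 5.2.** Put $\rho=8k\varepsilon\le1/2$. Let $d$ be the largest even integer with $2^d\le m/32$, and assume that $m$ is large enough that $d\ge40$.

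**Step 1: the instances.** There are three kinds of experts:

- $k-1$ *specialists*;
- eight *rivals* with label $u$, indexed by $\mathbb Z_8$, for each $u\in U_+$;
- the remaining experts, at least $m/2$ of them, called *contenders*.

Each contender $a$ has a hidden label $u_a\in U$. The labels determine the following ranking distribution.

For each specialist, with probability $1/k$, the task ranks that specialist first and all other experts in a fixed order. With the remaining probability $1/k$, it is a *base task*. A base task draws a uniformly random signed character $\chi$. A rival with label $u$ receives the sign $\chi(u)$. Given $\chi$, each contender independently receives a sign $Y_a$ with mean $\rho\chi(u_a)$. The ranking has five tiers:
$$\text{positive rivals}\succ\text{positive contenders}\succ\text{negative rivals}\succ\text{negative contenders}\succ\text{specialists}.$$
Within a tier, contenders follow a uniformly random permutation of all contenders. Rivals are ordered first by label and then by a uniformly random rotation of $\mathbb Z_8$. Specialists follow a fixed order. These choices are independent of the signs.

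**Step 2: the optimal committee.** We have $\mathbb E\chi(u)=0$ and $\mathbb E[\chi(u)\chi(u')]=\mathbf 1\{u=u'\}$. On a base task, contender $a$ therefore beats a rival with label $u$ with probability
$$\tfrac14\,\mathbb E[(1+Y_a)(1-\chi(u))]=\tfrac14\left(1-\rho\,\mathbf 1\{u=u_a\}\right).$$
It beats any other contender with probability $1/2$, because both signs have mean zero. Every rival loses to its cyclic predecessor with probability $7/8\ge(3+\rho)/4$.

Suppose exactly one contender $a$ has its label in $U_-$. Then:

- The specialists together with $a$ have $1-\theta=3/(4k)$.
- The specialists together with any other expert have $1-\theta\ge(3+\rho)/(4k)$.
- A committee that omits a specialist has $1-\theta\ge1/k$.

Since $\rho/(4k)=2\varepsilon$, every $\varepsilon$-optimal committee contains $a$.

**Step 3: most contenders must be tested.** Let $\mathbb P_0$ be the law of the algorithm's run when all contender labels are independent and uniform on $U_+$. Define $\mathbb P_a$ in the same way, except that $u_a$ is uniform on $U_-$. Let $Q$ be the total number of comparisons, and $N_a$ the number involving $a$. Put $n=\lfloor d/(21\rho^2)\rfloor$ and
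$$\mathcal E_a:=\{a\in\widehat S\ \text{ or }\ N_a>n\}.$$
By Step 2, $\mathbb P_a(\mathcal E_a)\ge2/3$.

A tester as in Lemma 5.3, with hidden label $u_a$, can simulate the run until $\mathcal E_a$ is decided. It generates the other labels, the task types, the characters, the tie-breaking orders, and the other contenders' signs itself. Given the task type and the tie-breaking orders, a comparison depends only on the signs of its two experts. So the tester needs an observation only when $a$ is first compared on a base task. It accepts as soon as the algorithm requests an $(n+1)$st comparison involving $a$, or outputs a committee containing $a$. It makes at most $n$ observations, and Lemma 5.3 gives
$$\mathbb P_0(\mathcal E_a)\ge\frac23-4\cdot2^{-d/8}\ge\frac12.$$

Sum this over the contenders. Since $|\widehat S|=k\le m/8$ and $\sum_aN_a\le2Q$,
$$\frac m4\le\sum_a\mathbb P_0(\mathcal E_a)\le\frac m8+\frac{2\,\mathbb E_0Q}{n+1}.$$
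Hence
$$\mathbb E_0Q\ge\frac{m(n+1)}{16}\ge\frac{md}{336\rho^2}=\Omega\left(\frac{m\log m}{k^2\varepsilon^2}\right).$$
This expectation averages over ranking distributions, so at least one of them requires this many comparisons in expectation. ∎
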